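# Sharp Bounds on Long-Run Natural Mediation Effects Are Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mediated Markov decision process, the natural delayed mediator effect is not identified, because treatment affects the state and the state confounds later mediators. The usual remedy for non-identification is to report sharp bounds, which are computable in every finite discrete problem. We show that this remedy fails over an infinite horizon. For every ε, we construct a fixed finite system with binary rewards in which only the mediator distribution varies and every policy mixes at rate $(3/4)^t$. The sharp bounds have width either at most ε or at least $1-\varepsilon$, and no algorithm can tell which, even from the exact data distribution. When all mediator probabilities are positive, it remains undecidable whether the data rule out a positive effect. In contrast, under a regeneration condition that the latter models satisfy, we characterize point identification by a criterion that can be checked in polynomial time.

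## 1 Introduction

Dynamic mediation analysis asks how much of the effect of a repeated treatment passes through a repeatedly measured mediator. In a mobile health study, for example, daily prompts may change mood by changing physical activity. The natural way to isolate this pathway is to ask what a participant's mood would be with no prompts, but with the activity sequence that the same participant would have produced under prompts.

Ge et al. (2023) formulated such questions over an infinite horizon, using a mediated Markov decision process (MMDP). They observed in their Appendix A that the natural counterfactual is not identified. They therefore defined the delayed direct effect (DDE) and delayed mediator effect (DME) through random mediator draws. Together with the immediate effects (IDE and IME), these sum to the average treatment effect (ATE) and can be estimated without a curse of horizon.

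We ask whether the natural effect can at least be bounded sharply when the system is finite and mixes rapidly. Two features make the question difficult. First, the effect involves two copies of the state, and the pair can have a long memory even if each copy has almost none. Second, the dependence between the copies cannot be chosen separately at each pair of states, because each copy evaluates the structural equation only at its own state. Dynamic programming over pairs of states is therefore only a relaxation.

**Contributions.** First, we prove that no algorithm approximates the sharp upper bound within any fixed error below $1/2$ for binary rewards, while error $1/2$ is trivial (Theorem 5.1). Consequently, finite-horizon bounds do not approach the long-run bounds at any computable rate. Second, under full positivity, we prove that the sign of the sharp upper bound is undecidable (Theorem 5.3). Third, we give a necessary and sufficient condition for point identification in regenerating models (Theorem 4.2).

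## 2 Related Work

Natural effects are generally unidentified when treatment affects a mediator-outcome confounder (Avin et al., 2005). Random-draw effects (Zheng and van der Laan, 2017; Ge et al., 2023) restore identification, but effects of this kind need not reflect individual-level mediation (Miles, 2023). For a single stage, Tchetgen Tchetgen and VanderWeele (2014) gave a sufficient no-interaction condition for identification. Theorem 4.2 is a necessary and sufficient long-run counterpart. The closest bounds are also single-stage: the linear program of Miles et al. (2017) and the optimal transport bounds of Levis and Bonvini (2026). We use the same independent-errors model as those bounds.

For finitely many discrete variables, sharp bounds reduce to polynomial programs (Zhang et al., 2022; Duarte et al., 2024). Finite-horizon dynamic versions include Haugh and Singal (2023), who assume time-invariant mechanisms, Lally et al. (2026), who condition on an observed path, and Alvarez and Ferrando (2026), who bound confounded policy values. Our results show that general algorithms of this kind have no extension to long-run natural effects.

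We reduce from probabilistic automata, as Madani et al. (2003) did for unobservable MDPs. Their controller chooses among listed actions and cannot see the state. Here the "controller" ranges over all causal mechanisms compatible with the data, and these do see the state. Our main task is to make that access useless. We borrow the ideas of testing two separated parties (Ben-Or et al., 1988), hiding a value in an inner product (Chor and Goldreich, 1988; Davì et al., 2010), and limiting agreement by maximal correlation (Witsenhausen, 1975).

## 3 Preliminaries

### 3.1 Data Generating Process

The state space $\mathcal S$ and mediator space $\mathcal M$ are finite, and actions are binary. An MMDP consists of an initial law, kernels $p_m(m|s,a)$ and $p_s(s'|s,a,m)$, and mean rewards $r(s,a,m)$, all rational. The target policy $\pi_e$ always treats, the control policy $\pi_0$ never treats, and the behavior policy flips a fair coin. Write $\eta^\pi$ for the long-run average reward of $\pi$. We assume throughout that $p_m(m|s,0)>0$ for all $s,m$.

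Counterfactuals follow the nonparametric structural equation model of the MMDP graph,
$$M_t=g_t(S_t,A_t,V_t),\qquad (S_{t+1},R_t)=f_t(S_t,A_t,M_t,U_t),$$
where $S_0$ and all the errors are mutually independent. Let $F_t$ be the random map from $(s,a,m)$ to the next state. A *mechanism* is a sequence of laws for the $F_t$ such that $F_t(s,a,m)\sim p_s(\cdot|s,a,m)$. All mechanisms produce the same data distribution. A mechanism is *time-invariant* if these laws do not depend on $t$, which the data cannot verify.

### 3.2 Problem Formulation

Define the *twin process* by $X_0=Y_0=S_0$ and
$$M_t\sim p_m(\cdot|X_t,1),\qquad X_{t+1}=F_t(X_t,1,M_t),\qquad Y_{t+1}=F_t(Y_t,0,M_t).$$
Thus $X$ is the treated state, and $Y$ is the untreated state when it is fed the treated mediators. By our support assumption, this process uses the kernels only at arguments that occur in the data.

The natural counterfactual of Ge et al. withholds treatment throughout. It uses the mediators that would arise if treatment were given before time $t$ and withheld at $t$. Its mean is $\mathbb E\,c(X_t,Y_t)$, where $c(x,y)=\sum_m p_m(m|x,0)\,r(y,0,m)$. Put
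$$\theta=\lim_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,c(X_t,Y_t).$$
The *natural delayed mediator effect* is $\theta-\eta^{\pi_0}$, and $\eta^{\pi_0}$ is identified. The *sharp bounds* $\theta^-$ and $\theta^+$ are the infimum and supremum of $\theta$ over mechanisms for which the limit exists. It exists for every eventually periodic mechanism.

In our constructions the reward depends only on the state. The negative results therefore also cover the long-run natural indirect effect, which uses the treated mediator at time $t$ as well.

## 4 Identification of the Natural Effect

We first record two settings where standard arguments give computable bounds.

**Proposition 4.1.** *The sharp bounds on the $T$-step average are computable from the MMDP and $T$. The sharp bounds on $\theta$ over time-invariant mechanisms are also computable.*

Next, we characterize when the bounds coincide. Call the MMDP *regenerating* if some $m_0$ has $p_m(m_0|s,1)>0$ for all $s$, and the support $D_a$ of $p_s(\cdot|s,a,m_0)$ does not depend on $s$. Strictly positive kernels are an example.

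Let $K_0$ be the transition kernel of $(X_t,Y_t)$ when all values of $F_t$ are independent. Let $\mathcal R$ be the set of pairs reachable under $K_0$ from $D_1\times D_0$. Every pair leads in one step to every point of $D_1\times D_0$, so $\mathcal R$ is the unique recurrent class. Let $(\theta_0,h)$ solve the Bellman equation $\theta_0+h=c+K_0h$ on $\mathcal R$.

**Theorem 4.2 (Identification).** *In a regenerating MMDP, $\theta^-=\theta^+$ if and only if*
$$h(x',y')-h(x',y'')-h(x'',y')+h(x'',y'')=0\tag{1}$$
*whenever $(x,y)\in\mathcal R$, $p_m(m|x,1)>0$, $x',x''\in\operatorname{supp}p_s(\cdot|x,1,m)$ and $y',y''\in\operatorname{supp}p_s(\cdot|y,0,m)$. In that case $\theta=\theta_0$. The condition can be checked in polynomial time.*

Both proofs are in Appendix A.

## 5 Computational Limits

**Theorem 5.1 (Inapproximability).** *For every rational $\varepsilon\in(0,1/2)$, there are finite sets $\mathcal S,\mathcal M$, a transition kernel not depending on the action, a reward $r(s)\in\{0,1\}$, and a computable sequence of mediator kernels with the following properties, for any initial law.*

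1. *Under every stationary policy, the law of $S_t$ is within $(3/4)^t$ of stationarity in total variation.*
2. *$\mathrm{IDE}=\mathrm{IME}=\mathrm{DDE}=0$, $|\mathrm{DME}|\le\varepsilon$ and $\theta^-=0$.*
3. *Each model has either $\theta^+\le\varepsilon$ or $\theta^+\ge1-\varepsilon$, and no algorithm decides which.*

Thus a nearly identified effect cannot be distinguished from one whose bounds are nearly vacuous. Sampling error plays no role.

**Corollary 5.2.** *Fix the initial law. Any algorithm that always returns a rational interval containing $[\theta^-,\theta^+]$ returns one of length at least $1-\varepsilon$ on infinitely many of these models with $\theta^+\le\varepsilon$. Moreover, no computable choice of horizon always brings the finite-horizon sharp upper bound to a distance less than $1/2-\varepsilon$ from $\theta^+$.*

In Theorem 5.1, every mediator value is possible under control, but not under treatment. The next result removes these zeros. Its models satisfy Assumptions 1–3 of Ge et al. and may be started in stationarity.

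**Theorem 5.3 (Undecidability under Positivity).** *There are fixed finite sets $\mathcal S,\mathcal M$, a transition kernel, a reward $r(s)\in\{-1,0,1\}$, and a computable sequence of strictly positive mediator kernels with the following properties, for any initial law. No kernel depends on the action, so the ATE and its four components vanish. Each model is regenerating and mixes as in Theorem 5.1. It is undecidable whether some compatible mechanism has a positive natural delayed mediator effect.*

For these models, one can decide in polynomial time whether the data determine the effect, but no algorithm decides whether the data rule out a positive effect. The proofs are in Appendix C.

**Remark 5.4.** Both theorems remain true if only periodic mechanisms, of unspecified period, are allowed. Their upper bounds hold for the upper limit of the averages under every mechanism, so the convention about limits is immaterial.

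## 6 Construction of the Mediated Process

The two worlds will each hold one share of the state of a probabilistic machine. Either share alone is uniform, which allows each world to mix rapidly. The mechanism supplies the machine's input through the dependence between the worlds. The common mediator carries the messages that update the shares.

Fix $\varepsilon\in(0,1/2)$ and put $\kappa=\varepsilon/4$. The two lemmas below are proved in Appendix B.

### 6.1 The Machine

We use one external undecidability result, due to Hirvensalo (2007) and stated in this form by Rote (2024, Theorem 6 and Table 1).

**Fact.** *Given two strictly positive rational $20\times20$ stochastic matrices $B_1,B_2$, it is undecidable whether some word $w\in\{1,2\}^*$ has $\varphi(w):=(B_{w_1}\cdots B_{w_n})_{2,1}>1/20$.*

Call an instance *positive* if such a word exists, and *negative* otherwise. We widen the gap by a known competition argument (Freivalds, 1981; Gimbert and Oualhadj, 2010; see Rote, 2024, Section 11.3).

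An *inner automaton* has states $1,\dots,20$, wait, minus, accept and reject. It starts in wait and reads four letters. Transitions that are not listed leave the state unchanged.

- Letters 1 and 2 move the numbered states according to $B_1$ and $B_2$.
- Letter # sends state 1 to state 2 and the other numbered states to wait. It keeps minus with probability $1/20$ and otherwise sends it to wait.
- Letter ★ sends numbered states to accept and minus to reject. It sends wait to state 2 with probability $\kappa$, and otherwise to minus.

The *machine* adds an initially empty buffer and two absorbing states, win and lose. All its other states are *running*. It reads symbols from $\mathbb F_7\cup\{\bot\}$, which act on running states as follows.

- Symbol 0 does nothing.
- Symbols 1, 2, 3, 4 overwrite the buffer with the letters 1, 2, #, ★.
- Symbol 5 feeds the buffered letter, if any, to the inner automaton and empties the buffer.
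- Symbol 6 leads to win if the inner state is accept, and otherwise to lose.
- Symbol $\bot$ leads to lose.

The machine has 122 states and an initial state $q_0$. Write its transition as $\Delta(q,\ell,\zeta)$, where $\ell$ is the symbol. The coin $\zeta$ lists a successor for each numbered state under each matrix, together with the two biased bits used above. The function $\Delta$ is fixed. Only the law of $\zeta$, which is rational and strictly positive, depends on the instance.

**Lemma 6.1.** *For a negative instance, every symbol string gives $\Pr(\mathrm{win})\le\frac{\kappa}{1-\kappa}\Pr(\mathrm{lose})$. For a positive instance, some string $\ell_1\cdots\ell_k$ over $\{1,\dots,6\}$, whose only 6 is $\ell_k$, wins with probability at least $1-\kappa$. Repeating its symbols in place or inserting zeros does not change this probability.*

### 6.2 Sharing the State

Fix a prime $p$ with $2\cdot7^6/(\sqrt p-1)\le\kappa$. Label the machine states by elements of $\mathbb F_p$, and let $\Delta$ fix the unused elements. Define $\operatorname{out}(q)$ to be $1$ at win, $-1$ at lose, and $0$ elsewhere.

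For $u,v\in\mathbb F_p^2$, put $\langle u,v\rangle=u_1v_1+u_2+v_2$. A *sharing of $q$* is a uniformly random pair $(u,v)$ with $\langle u,v\rangle=q$. Each of $u$ and $v$ is then uniform.

Let $\Gamma=\mathbb F_7^3$, with basis $e_1,e_2,e_3$. One world receives a question $i\in I=\{0,e_1\}$ and gives an answer $\alpha\in\Gamma$. The other receives $j\in J=\{e_2,e_3\}$ and answers $\beta\in\Gamma$. The resulting symbol is
$$\operatorname{sym}(i,\alpha,j,\beta)=\begin{cases}\ell&\text{if }\beta-\alpha=\ell(j-i)\text{ with }\ell\in\mathbb F_7,\\ \bot&\text{if there is no such }\ell.\end{cases}$$
The next lemma says that making the symbol depend on $q$ forces a much larger probability of $\bot$.

**Lemma 6.2.** *Fix any functions $\alpha(u,i)$ and $\beta(v,j)$. Let $\mu_q$ be the law of the symbol when $(u,v)$ is a sharing of $q$ and $i,j$ are independent and uniform. There is a law $\mu$, not depending on $q$, with*
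$$\|\mu_q-\mu\|_{\rm TV}\le\kappa\,\mu_q(\bot)\qquad\text{for all }q.$$

The factor $\mu_q(\bot)$ is essential. An additive error would accumulate over the uncomputably long inputs that the machine needs.

### 6.3 States, Mediators and Transitions

A state is either a *sender* $(u,i,\alpha)\in\mathbb F_p^2\times I\times\Gamma$ or a *receiver* $(v,j,\beta,o)\in\mathbb F_p^2\times J\times\Gamma\times\{-1,0,1\}$.

A mediator is the value *quiet*, a *reset* carrying $\xi$, or a *report* carrying $(\hat s,\sigma,\xi)$. Here $\hat s$ is a sender state, $\sigma=\pm1$, and $\xi=(u',i',v_1',j',\zeta)$. The components of $\xi$ are always drawn afresh and independently. The first four are uniform on $\mathbb F_p^2$, $I$, $\mathbb F_p$ and $J$.

The transition from state $s$ is the same under both actions.

- **(T1)** If the mediator is quiet, redraw the answer uniformly and keep the other coordinates.
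- **(T2)** After a reset, or a report with $\hat s=s$, move to the sender $(u',i',0)$.
- **(T3)** After a report with $\hat s\ne s$, move to the receiver $(v',j',0,\sigma\operatorname{out}(q'))$, where $v_2'$ solves $\langle u',v'\rangle=q'$. If $s$ is a sender, then $q'=q_0$. If $s=(v,j,\beta,o)$ and $\hat s=(u,i,\alpha)$, then
$$q'=\Delta\big(\langle u,v\rangle,\operatorname{sym}(i,\alpha,j,\beta),\zeta\big).$$

For $\delta\in[0,1/2]$, define the mediator kernel $p^\delta(\cdot|s)$ as follows.

- With probability $1/2$, the mediator is quiet.
- With probability $(1-\delta)/2$, it is *genuine*: a report with $\hat s=s$ and $\sigma=1$ if $s$ is a sender, and a reset otherwise.
- With probability $\delta/2$, it is *noise*: a reset or a report with equal probability, with $\hat s$ and $\sigma$ independent and uniform.

This kernel is strictly positive when $\delta>0$.

For Theorem 5.1, use $p^0$ under treatment and $p^\varepsilon$ under control. The reward is 1 on receivers with $o=1$, and 0 elsewhere.

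For Theorem 5.3, take $\varepsilon=1/4$ and use $p^{1/2}$ under both actions. The reward is $o$ on receivers and 0 on senders.

## 7 Conclusion

Rapid mixing controls the long-run value of every policy, but it does not control the joint behavior of two counterfactual worlds. A general algorithm for sharp long-run bounds therefore needs further restrictions, such as time invariance of the unobserved mechanism.

Our results are worst-case statements, and the state spaces, although fixed, are very large. They also rely on the structural equations following the MMDP graph. Theorem 5.3 concerns an exact sign question, and we leave open whether the bounds can be approximated when all mediator probabilities are positive.

## A Proofs of Proposition 4.1 and Theorem 4.2

**Proof of Proposition 4.1.** The admissible laws of one map $F_t$ form a rational polytope, and the twin kernel $K_t$ is linear in this law. The $T$-step average is affine in each law separately. Its extrema are therefore attained at tuples of vertices, which can be enumerated.

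For a time-invariant twin kernel $K$, the equations $g=Kg$ and $g+h=c+Kh$ have a solution. Every solution has $g=K^*c$, where $K^*$ is the Cesàro limit of the powers of $K$. Hence $\theta=\mathbb E\,g(S_0,S_0)$ ranges over an explicitly described semialgebraic set. Quantifier elimination over the reals computes its infimum and supremum. ∎

**Proof of Theorem 4.2.** *Sufficiency.* By (1), $h$ is a function of $x'$ plus a function of $y'$ on each relevant product of supports. Its expectation there depends only on the marginals, so $Kh=K_0h$ on $\mathcal R$ for every admissible twin kernel $K$.

Any transition possible under $K$ is possible under $K_0$, so $\mathcal R$ is closed under $K$. Also, $\mathcal R$ is entered at each step with probability at least $\min_s p_m(m_0|s,1)>0$. The Bellman equation thus telescopes after an entrance time of finite mean. This gives $\sum_{t<T}\mathbb E\,c(X_t,Y_t)=T\theta_0+O(1)$ under every mechanism.

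*Necessity.* Suppose the left side of (1) equals $d\ne0$ for some $x,y,m$ and successors. Start from the independent mechanism and change only the joint law of $(F(x,1,m),F(y,0,m))$. Add a small mass $\lambda>0$ at $(x',y')$ and $(x'',y'')$, and subtract it at the other two corners. The marginals and supports are unchanged.

The resulting kernel $K$ differs from $K_0$ only in row $(x,y)$, and its stationary law $\nu$ is positive on $\mathcal R$. Using $K$ at all times gives
$$\theta-\theta_0=\nu(h-K_0h)=\nu(K-K_0)h=\nu(x,y)\,p_m(m|x,1)\,\lambda d\ne0.$$

Finally, checking the criterion requires one graph search, one rational linear system and polynomially many equalities. ∎

## B Proofs of Lemmas 6.1 and 6.2

**Proof of Lemma 6.1.** Suppose the inner automaton reads ★ in state wait. Let the text up to the next ★ be $w^1\#\cdots w^n\#w'$, where $n\ge0$ and the words are over $\{1,2\}$. At that next ★, the automaton accepts with probability $\kappa\prod_{b\le n}\varphi(w^b)$ and rejects with probability $(1-\kappa)20^{-n}$. Otherwise it starts a new round.

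For a negative instance, summing over rounds gives $\Pr(\text{accept})\le\frac\kappa{1-\kappa}\Pr(\text{reject})$ after any input. If the first symbol from $\{6,\bot\}$ is 6, then accept becomes win and reject becomes lose. In all other cases the machine cannot win. This proves the first claim.

If $\varphi(w)>1/20$, use the input $\star((w\#)^n\star)^{n'}$. As $n'\to\infty$, its acceptance probability tends to
$$\frac{\kappa\varphi(w)^n}{\kappa\varphi(w)^n+(1-\kappa)20^{-n}},$$
which tends to 1 as $n\to\infty$. Encode each letter by its loading symbol followed by 5, and finish with 6. Zeros and immediate repetitions of a symbol have no effect. ∎

**Proof of Lemma 6.2.** We bound the correlation between the shares, characterize the answers that never give $\bot$, and combine the two.

**Part I.** Let $Z(u,v)=p^{-1}\mathbf 1\{\langle u,v\rangle=q\}$, a doubly stochastic matrix. Each $u$ is compatible with $p$ values of $v$. Two distinct values $u,\tilde u$ have one compatible $v$ in common if $u_1\ne\tilde u_1$, and none otherwise. Thus
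$$ZZ^\top=p^{-2}\big(p\,\mathrm{Id}+\mathbf 1\mathbf 1^\top-E\big),\qquad E(u,\tilde u)=\mathbf 1\{u_1=\tilde u_1\}.$$
Since $E$ is positive semidefinite, $Z^\top$ has norm at most $\lambda=p^{-1/2}$ on centered vectors. For all real functions $f,g$, a sharing of $q$ therefore satisfies
$$|\operatorname{Cov}(f(u),g(v))|\le\tfrac\lambda2\,(\operatorname{Var}f+\operatorname{Var}g).\tag2$$

**Part II.** Call the maps $\alpha(u,\cdot)\in\Gamma^I$ and $\beta(v,\cdot)\in\Gamma^J$ the two *tables*. Suppose a pair of tables gives valid symbols $\ell_{02},\ell_{03},\ell_{12},\ell_{13}$ at the question pairs $(0,e_2),(0,e_3),(e_1,e_2),(e_1,e_3)$. The alternating sum of the four differences $\beta-\alpha$ vanishes, so
$$(\ell_{12}-\ell_{13})e_1+(\ell_{02}-\ell_{12})e_2+(\ell_{13}-\ell_{03})e_3=0.$$
All four symbols thus equal some $\ell$. Both tables are then restrictions of a single map $z\mapsto z_0+\ell z$ on $\Gamma$.

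Such a map is determined by either restriction. We can therefore number the tables on each side by $1,\dots,n$, where $n=7^6$, so that the two restrictions of each such map receive the same number. Let $a(u)$ and $b(v)$ be the numbers of the tables. If they differ, at least one of the four question pairs gives $\bot$. Hence $\Pr(a\ne b)\le4\mu_q(\bot)$.

**Part III.** Put $f_k=\mathbf 1\{a=k\}$, $g_k=\mathbf 1\{b=k\}$ and $V=\sum_k(\operatorname{Var}f_k+\operatorname{Var}g_k)$. By (2),
$$(1-\lambda)V\le\sum_k\operatorname{Var}(f_k-g_k)\le2\Pr(a\ne b)\le8\mu_q(\bot).$$
The total variation distance between the law of $(a,b)$ and the product of its marginals is
$$\frac12\sum_{k,l}|\operatorname{Cov}(f_k,g_l)|\le\frac{\lambda nV}4\le\frac{2n}{\sqrt p-1}\,\mu_q(\bot)\le\kappa\,\mu_q(\bot).$$
The product law does not depend on $q$. Let $\mu$ be the law of the symbol under it. The symbol is a function of $(a,b,i,j)$, so the same bound holds for $\|\mu_q-\mu\|_{\rm TV}$. ∎

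## C Proofs of Theorem 5.1, Corollary 5.2 and Theorem 5.3

Part I describes the twin process. Part II bounds all mechanisms for negative instances, and Part III constructs a mechanism for positive instances. Parts IV and V deduce the results. The sequences of models come from enumerating the pairs $(B_1,B_2)$.

**Part I. Runs.** Let the treated mediator kernel be $p^\delta$. Call a report at time $t$ *true* if $\hat s=X_t$. Call a reset or an untrue report an *interruption*. A *run is launched* at time $\tau$ if $X_\tau$ and $Y_\tau$ are distinct senders and $M_\tau$ is a true report. The run lasts until the next interruption.

Quiet steps preserve the roles of sender and receiver. A reset makes the two states equal. An untrue report makes $X$ a receiver, and it stays one until a reset. A true report leaves $X$ a sender, and makes $Y$ a receiver unless $Y_t=X_t$. Induction from $X_0=Y_0$ gives two facts:

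- If both states are senders, they differ at most in their answers.
- $X_t$ is a sender and $Y_t$ is a receiver exactly when a run is in progress.

The law of the twin process does not depend on how $M_t$ is drawn from its kernel, so we may choose a convenient construction. Identify the sender states with a cyclic group. In a noise report, set $\hat s=X_t+d_t$ if $X_t$ is a sender and $\hat s=d_t$ otherwise, with $d_t$ uniform.

Let $\mathcal G$ be generated by $S_0$, all the maps $F_t$, and all variables used to draw the mediators except the $\xi_t$. The $\xi_t$ are i.i.d. and independent of $\mathcal G$. By induction, $\mathcal G$ determines the role of each $X_t$ and the *pattern*: which steps are quiet, genuine, true reports or interruptions. While $X$ is a sender, the entries of the pattern are i.i.d.

**Part II. Negative instances.** Fix any mechanism. Condition on $\mathcal G$ and on $\xi_0,\dots,\xi_{\tau-1}$, and suppose they determine a launch at $\tau$. Let $\tau=t_0<t_1<\cdots$ be the times of the true reports of this run. Let $q_n$ be the value $q'$ computed by $Y$ in (T3) at time $t_n$. We claim that
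$$\Pr(q_n=\mathrm{win})\le\varepsilon\Pr(q_n=\mathrm{lose}).\tag3$$

Just after step $t_{n-1}$, the two states are $(u,i,0)$ and $(v,j,0,o)$. Given $q_0,\dots,q_{n-1}$, the pair $(u,v)$ is a sharing of $q_{n-1}$, and $i,j$ are independent and uniform. If $q_{n-1}$ is running, then $o=0$.

The steps strictly between $t_{n-1}$ and $t_n$ are quiet. They apply maps that are fixed by the conditioning and change only the answers. So whenever $q_{n-1}$ is running, the answers at time $t_n$ are $\alpha_n(u,i)$ and $\beta_n(v,j)$, for fixed functions that do not depend on $q_{n-1}$. Lemma 6.2 then supplies laws $\mu_{n,q}$ and $\mu_n$. The coin used at $t_n$ is fresh.

Consider an ideal machine that reads independent symbols with laws $\mu_1,\mu_2,\dots$. While the real and ideal machines are in the same running state, couple their symbols maximally and give them the same coin. If they agree in an absorbing state, they agree forever.

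Let $P_+$ and $P_-$ be the real probabilities of win and lose after $n$ symbols. Let $D$ be the probability that the machines have separated by then. Lemma 6.2 gives
$$D\le\kappa\sum_{b=1}^n\mathbb E\big[\mathbf 1\{q_{b-1}\text{ is running}\}\,\mu_{b,q_{b-1}}(\bot)\big]\le\kappa P_-.$$
The last inequality holds because the events of reading $\bot$ while running are disjoint, and each leads to lose.

The ideal input is independent of the ideal machine's coins, so Lemma 6.1 applies to it by averaging. Therefore
$$P_+\le\frac\kappa{1-\kappa}(P_-+D)+D\le\frac{2\kappa}{1-\kappa}P_-\le\varepsilon P_-,$$
which proves (3).

**Part III. Positive instances.** Only (T1) is random, so a mechanism only has to specify the new answers. At each time, draw one uniform $W\in\Gamma$, common to all states and actions. We use the following rules, all of which have the required uniform marginals.

- Rule $H_\ell$, for $\ell\in\mathbb F_7$: a sender answers $W+\ell i$, and a receiver answers $W+\ell j$.
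- Rule $H_*$: a sender under action 0 answers $W+e_1$, and every other answer is $W$.

A run can be launched only immediately after a quiet step under $H_*$. During a run, a true report reads $\ell$ if the preceding step was quiet and used $H_\ell$. Otherwise it reads 0.

Take the string $\ell_1\cdots\ell_k$ from Lemma 6.1. A *cycle* consists of $k+1$ blocks of $N$ steps each, using $H_*,H_{\ell_1},\dots,H_{\ell_k}$ in turn. The *one-cycle mechanism* performs one cycle and then uses $H_0$ forever. Its launches occur at times $1\le\tau\le N$, and the machine keeps running until it reads 6.

Condition on a launch at $\tau$, on no interruption between $\tau$ and time $kN$, and on the pattern from time $kN$ onward. This determines whether and when the run reads 6. The steps strictly between $\tau$ and $kN$ remain independent. Each is quiet with probability at least $1/4$, and a true report with probability at least $1/4$.

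The probability that one of the blocks for $\ell_1,\dots,\ell_{k-1}$ contains no quiet step immediately followed by a true report is at most $k(15/16)^{\lfloor(N-1)/2\rfloor}$. Take $N\ge3$ large enough that this is at most $\kappa$. Outside that event, the machine reads the intended string up to repetitions and zeros. Under this conditioning, Lemma 6.1 thus gives:
$$\text{a run that reads 6 wins with probability at least }1-2\kappa.\tag4$$

**Part IV. Theorem 5.1 and Corollary 5.2.** In a single world, a genuine mediator sends any state to a uniform sender with answer 0. This happens with probability at least $1/4$ under either action. Doeblin's bound gives item 1, and the same mixing rate for Theorem 5.3.

The reward depends only on the state, so $\mathrm{IDE}=\mathrm{IME}=0$. The random-draw process of Ge et al. takes action 0 and draws the mediator from $p_m(\cdot|s,1)$ at its own state $s$. Since $p_s$ ignores the action, this process has the same state law as $\pi_e$. Hence $\mathrm{DDE}=0$ and $\mathrm{DME}=\eta^{\pi_e}-\eta^{\pi_0}$.

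Under $\pi_e$, the state eventually remains a sender, so $\eta^{\pi_e}=0$. Under $\pi_0$, after the first non-quiet step, reward 1 requires the latest non-quiet mediator to be noise. Thus $0\le\eta^{\pi_0}\le\varepsilon$. Using $H_0$ forever makes $Y=X$ and gives $\theta=0$. Since $r\ge0$, item 2 follows.

For item 3, recall that $\delta=0$ in the twin process. After the first non-quiet step, $X$ is a sender forever and there are no more interruptions. There is at most one run. The event $r(Y_t)=1$ requires either that all earlier steps were quiet or that this run has won. For a negative instance, summing (3) over launch times gives
$$\mathbb E\,r(Y_t)\le2^{-t}+\varepsilon$$
under every mechanism. Hence $\theta^+\le\varepsilon$.

For a positive instance, use the one-cycle mechanism. A run is launched if the first block contains three consecutive steps that are non-quiet, quiet and non-quiet. The run reads 6 if the last block contains a quiet step immediately followed by a non-quiet one. For large $N$, both events occur with joint probability at least $1-2\kappa$. A win gives reward 1 forever, so (4) yields
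$$\theta\ge(1-2\kappa)^2\ge1-\varepsilon.$$
Repeating the cycle cannot undo a win, so a periodic mechanism also satisfies this bound. The Fact now gives item 3.

For Corollary 5.2, a valid interval has length at least $1-\varepsilon$ on every positive instance. If this happened on only finitely many negative instances, the length and a finite list of exceptions would decide the problem in the Fact. Likewise, given a computable horizon as in the statement, Proposition 4.1 would let us decide that problem by comparing the finite-horizon bound with $1/2$. ∎

**Part V. Theorem 5.3.** Now $\delta=1/2$. Any reset value serves as $m_0$, so the model is regenerating. Quiet steps preserve the reward and are independent of the past. Therefore
$$\mathbb E\,r(Y_{t+1})=\tfrac12\mathbb E\,r(Y_t)+b_t,\qquad b_t=\mathbb E\big[r(Y_{t+1});\,M_t\text{ is not quiet}\big].\tag5$$

Resets contribute zero to $b_t$. Noise reports also contribute zero, because their sign $\sigma$ is uniform and independent of everything else that determines $Y_{t+1}$. A genuine report contributes zero if $Y_t$ is a sender. Hence
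$$b_t=\sum_{\tau<t}\mathbb E\big[\operatorname{out}(q');\text{ a run launched at }\tau\text{ has a genuine report at }t\big],\tag6$$
where $q'$ is the value computed by $Y$ at time $t$.

Using $H_0$ forever launches no run and makes $Y=X$. Equations (5) and (6) then give $\eta^{\pi_0}=\eta^{\pi_e}=0$. The natural delayed mediator effect therefore equals $\theta$.

For a negative instance, (3) makes every term in (6) nonpositive. By (5), $\mathbb E\,r(Y_t)\le2^{-t}$ under every mechanism, so $\theta^+=0$.

For a positive instance, define the *yield* of a run as the expected sum of $\operatorname{out}(q')$ over its genuine reports, given its launch time. Each step is a noise reset with probability $1/8$. The term at time $t$ for a launch at $\tau$ is thus at most $(7/8)^{t-\tau-1}$ in absolute value.

Under the one-cycle mechanism, reports before the run reads 6 contribute zero. By (4), every genuine report from then on has conditional mean at least $1-4\kappa>0$, and such reports occur with positive probability. The finitely many launch times therefore all have positive yield.

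Now follow the cycle by $N'$ steps of $H_0$, and repeat with period $\Pi=(k+1)N+N'$. Yields depend only on the launch time modulo $\Pi$. They differ from the one-cycle yields by at most $2\sum_{s\ge N'}(7/8)^s$. For large $N'$, they all exceed some $\Phi>0$.

Each period launches a run with probability at least $1/64$, since it suffices that its first three steps are a noise reset, a quiet step and a genuine report. Summing (6) and using the geometric bound on the tails gives
$$\sum_{t<T}b_t\ge\frac{\Phi\,T}{64\,\Pi}-O(1).$$
By (5), this periodic mechanism has $\theta\ge\Phi/(32\Pi)>0$.

Thus some compatible mechanism has a positive natural effect exactly when the instance is positive, and the Fact completes the proof. ∎
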